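# Entropy-Regularized Votes Attain Fast Rates under Bounded Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fast learning rates when only small groups of examples are known to be independent. The question arises from the work of Ralaivola & Amini (2015), whose dependency graph records pairwise independence alone. We prove that, in the realizable case, every class of VC dimension $d$ can be learned at the rate $\log^3 n/n$ from $n$ examples that are $k$-wise independent. Here $k$ depends on $d$, and not on $n$ or on the domain. The learner is a majority vote given by an entropy-regularized convex program, and the proof rests on a concentration inequality for the vote itself. Localized uniform convergence cannot give this result: for each fixed even $k$, proper learners can be forced to the rate $n^{-k/(k+2)}$, and under label noise so can all learners. We give an application to bipartite ranking.

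## 1. Introduction

We show that a fixed order of independence is enough for learning at the optimal rate $1/n$, up to logarithms. The usual route to fast rates is a variance-sensitive bound on an empirical process, which loses a power of $n$ when the order of independence is fixed. We instead construct a predictor that stays uniformly close to a deterministic function, so that the sample has almost no control over where it errs.

**Related Works.** Janson (2004) used fractional colorings to bound sums of graph-dependent variables. Ralaivola & Amini (2015) combined colorings with the entropy method to obtain a Talagrand-type inequality and local Rademacher bounds, with fast rates as their goal. Zhang & Amini (2022) survey later work. All these arguments need the variables of a color class to be *mutually* independent. This holds for pairs formed from an i.i.d. sample, but Definition 4 of Ralaivola & Amini guarantees only *pairwise* independence. The optimal i.i.d. learners of Hanneke (2016) and Aden-Ali et al. (2024) also rely on assumptions about the full joint law, as do the recent fast rates under Dobrushin's condition (arXiv:2612.24970).

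Under limited independence, Mulmuley (1996) obtained sharp sampling bounds for geometric configuration spaces, Goodrich & Ramos (1997) constructed $\varepsilon$-nets with a polynomial overhead, and Narayanan (2018) used chaining for random walks. VC classes converge uniformly under every ergodic process (Adams & Nobel, 2010), but their bracketing numbers can be arbitrarily large (van Handel, 2013), so bracketing gives no rate.

Several of our ingredients are borrowed:

- Votes of hypotheses fitted on $O(d)$ points, analyzed through a minimax argument and the dual VC dimension, come from Moran & Yehudayoff (2016).
- Our loss is the soft margin of Demiriz et al. (2002).
- Entropy penalties were used for stability by Bousquet & Elisseeff (2002), and Koltchinskii (2009) compared their empirical and population minimizers.
- Spread measures appear in Talagrand (2010), and the counting step of Lemma 1 follows Clarkson & Shor (1989).

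**Contributions.** First, we prove a concentration inequality for an entropy-regularized vote whose prior is built from the dependent sample itself (Theorem 2). Second, we deduce our main result (Theorem 3): independence of order $O(dd^*)$, where $d^*<2^{d+1}$ is the dual VC dimension, gives the rate $\log^3 n/n$ for every VC class. To our knowledge, no rate $n^{-1+o(1)}$ was known for general VC classes at any fixed order. Third, we show that neither proper learning nor learning with label noise admits such a rate (Theorem 4). For i.i.d. data, each of these costs at most a logarithm.

**Organization of the paper.** Section 2 states the problem and Section 3 fixes notation. Section 4 proves the concentration inequalities. Section 5 derives the learning bounds and the application to ranking.

## 2. Statement of the Problem

Let $\mathcal H$ be a countable class of measurable maps $\mathcal X\to\{0,1\}$, of VC dimension $d\ge1$. Let $P$ be a distribution on $\mathcal Z\doteq\mathcal X\times\{0,1\}$. The risk of a classifier is $L(h)\doteq P\ell_h$, where $\ell_h(x,y)\doteq\mathbb I_{h(x)\ne y}$. We call $P$ *realizable* if some $h\in\mathcal H$ has zero risk.

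The examples $Z_1,\dots,Z_n$ have law $P$ and are *$k$-wise independent*, meaning that any $k$ of them are mutually independent. The learner knows neither $P$ nor their joint law. It is *proper* if its output always lies in $\mathcal H$. We ask whether some $k=k(d)$ allows the risk $n^{-1+o(1)}$ for all realizable $P$.

The difficulty is that a $k$-wise independent sample can have large holes. An i.i.d. sample misses a set of probability $\rho$ with probability at most $e^{-n\rho}$. Under $k$-wise independence the decay may be only polynomial in $n\rho$. Among $1/\rho$ disjoint sets, one may therefore be missed even when $n\rho$ is a power of $n$. A hypothesis that errs only on that set looks perfect.

## 3. Notation and Background Results

### 3.1. Notation

Write $[N]\doteq\{1,\dots,N\}$, and let $P_n$ be the empirical measure. Given an integer $D\le n$, put $s\doteq\lfloor n/D\rfloor$ and arrange $Ds$ examples in an array $(Z_{j,i})_{j\in[D],i\in[s]}$. Each $t\in[s]^D$ selects a tuple $T_t\doteq(Z_{1,t_1},\dots,Z_{D,t_D})$. Two indices $t,t'$ *overlap* if $t_j=t'_j$ for some $j$. Set

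$$\pi\doteq P^{\otimes D},\qquad \hat\pi f\doteq s^{-D}\sum_t f(T_t).$$

We use two product spaces: $\mathcal Z^D$ with the measure $\pi$, and $[s]^D$ with the uniform probability. On either space, densities, inner products and $L^2$ norms $\|\cdot\|$ refer to that measure. For $I\subseteq[D]$, the marginal $\mu_I$ is obtained by averaging $\mu$ over the coordinates outside $I$. In particular, $\mu_\emptyset$ is the total mass. For a probability density, $\mathrm{Ent}(\mu)\doteq\langle\mu,\log\mu\rangle\ge0$. We write $\mathrm{KL}$ for relative entropy.

### 3.2. VC Classes and Tail Averages

Let $d^*$ be the larger of $1$ and the VC dimension of the sets $\{h\in\mathcal H:h(x)=1\}$, $x\in\mathcal X$. Then $d^*<2^{d+1}$ (Assouad, 1983).

For $T\in\mathcal Z^D$, let $h_T$ be the first hypothesis, in a fixed enumeration, with the fewest errors on $T$. Write $\ell_T\doteq\ell_{h_T}$.

**Theorem 1** (Blumer et al., 1989). *There is an absolute integer $C_0\ge1$ such that, for $D=C_0d$ and every realizable distribution $Q$,*
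$$\int Q\ell_T\,dQ^{\otimes D}(T)\le1/30.$$

Fix $\varepsilon\in(0,1)$ and let $\mathcal W\doteq\{w:0\le w\le1/\varepsilon,\ Pw=1\}$. For $u:\mathcal Z\to[0,1]$, the average of $u$ over its upper $\varepsilon$-tail is

$$\Phi(u)\doteq\min_{\tau\in[0,1]}\Big\{\tau+\frac1\varepsilon P(u-\tau)_+\Big\}=\max_{w\in\mathcal W}P(wu). \tag{1}$$

The minimum is attained at an upper $\varepsilon$-quantile of $u$ (Rockafellar & Uryasev, 2000). Define $\hat\Phi$ by the same minimum, with $P_n$ in place of $P$. Both functionals are convex and $1$-Lipschitz for the supremum norm.

### 3.3. Dependency Graphs of Finite Order

**Definition 1.** A graph $G$ on $[N]$ is a *dependency graph of order $k$* for $Z_1,\dots,Z_N$ if every set of at most $k$ pairwise non-adjacent vertices indexes mutually independent variables.

The graph defined by Ralaivola & Amini has order $2$, while their proofs use order $N$.

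Let $\{(\mathcal C_j,\omega_j)\}$ be an exact fractional cover by independent sets, with total weight equal to the fractional chromatic number $\chi^*(G)$. Then $N=\sum_j\omega_j|\mathcal C_j|$. Hence some $\mathcal C_j$ provides at least $N/\chi^*(G)$ examples that are $k$-wise independent.

## 4. New Concentration Inequalities

### 4.1. Spread Densities

Fix $M\ge1$ and put $b\doteq M/s$. In this subsection $D\ge1$ is arbitrary, and constants $C$ depend only on $D$ and on the integer $V\ge1$ below.

**Definition 2.** A function $\mu\ge0$ is *$M$-spread* if $\mu_I\le M^{|I|}$ for all $I\subseteq[D]$. The *spread penalty* of any $\mu\ge 0$ is
$$R(\mu)\doteq\sum_{\emptyset\ne I\subseteq[D]}M^{-|I|}\|\mu_I\|^2 .$$

Every class $\mathcal A$ used below is either countable or made of unions of the countably many fibers of $T\mapsto h_T$. No measurability issue therefore arises.

**Lemma 1** (Central Lemma). *Let $\mathcal A$ be a class of subsets of $\mathcal Z^D$ of VC dimension at most $V$. Let $\mu$ be $M$-spread, with $b\le1/2$. If the examples are $4VD$-wise independent, then*
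$$\mathbb E\sup_{A\in\mathcal A}\big|(\hat\pi-\pi)(\mu\mathbb I_A)\big|\le C\sqrt b .$$

*Proof.* Put $p\doteq4V$. Any $p$ tuples $T_t$ involve at most $pD$ examples, and these are independent. Let $Q$ be the measure $\mu\,d\pi$, completed to a probability by an extra point that lies in no set of $\mathcal A$.

*Step 1: one function.* Suppose that $|f|\le1$ and $\pi(\mu|f|)\le\rho$, where $b\le\rho\le1$. We claim that

$$\mathbb E\big[(\hat\pi-\pi)(\mu f)\big]^p\le C(\rho b)^{p/2}. \tag{2}$$

Expand the power as an average over sequences $(t^1,\dots,t^p)$. A term vanishes if one of its indices overlaps no other.

For the remaining terms, bound each centered factor by $F(T_{t^a})$, where $F\doteq\mu|f|+\pi(\mu|f|)$. We have $F_\emptyset\le2\rho$ and $F_J\le2M^{|J|}$. Let $J_a$ be the set of coordinates $j$ with $t^a_j\in\{t^1_j,\dots,t^{a-1}_j\}$. Integrate out the new coordinates of $t^p$, then those of $t^{p-1}$, and so on. This bounds the term by $2^p\rho^eM^q$, where
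$$e\doteq\#\{a:J_a=\emptyset\},\qquad q\doteq\sum_a|J_a| .$$
The proportion of sequences with prescribed sets $J_a$ is at most $(p/s)^q$. Each of the at most $2^{pD}$ patterns thus contributes at most $C\rho^eb^q$.

Clearly $e+q\ge p$. An example shared by $c\ge2$ of the indices contributes $c-1\ge c/2$ to $q$. Every index shares some example, so $q\ge p/2$. Therefore
$$\rho^eb^q\le\rho^{e+q-p/2}b^{p/2}\le(\rho b)^{p/2},$$
which proves (2).

*Step 2: small sets.* Let $\mathcal B$ be a class of VC dimension at most $V$ whose sets have $Q$-measure at most $\rho\le1/2$. We claim that

$$Q^{\otimes p}\Big(\bigcup_{B\in\mathcal B}B^p\Big)\le C\rho^{p-V}. \tag{3}$$

Call the left side $\theta$, and draw $m\doteq\lceil p/\rho\rceil$ independent points from $Q$. For each set of $p$ positions whose points lie in a common member of $\mathcal B$, choose such a member using those points only. It avoids all the other points with conditional probability at least $(1-\rho)^{m-p}\ge4^{-p}$. Distinct successful sets of positions are distinct traces of $\mathcal B$. By Lemma 2,
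$$\binom mp4^{-p}\theta\le(m+1)^V .$$
Since $\binom mp\ge\rho^{-p}$, (3) follows.

*Step 3: chaining.* Let $\rho_i\doteq2^{-i}$, and choose $i_*\ge1$ with $b\le\rho_{i_*}<2b$. Put $\mathcal N_0\doteq\{\emptyset\}$. For $1\le i\le i_*$, take a $\rho_i$-net $\mathcal N_i\subseteq\mathcal A$ for the distance $Q(A\triangle A')$, of size at most $C\rho_i^{-V}$ (Lemma 2).

Link each member of $\mathcal N_i$ to a nearest member of $\mathcal N_{i-1}$, and apply (2) to the difference of their indicators. The expected largest deviation among the links at level $i$ is at most
$$C|\mathcal N_i|^{1/p}\sqrt{\rho_{i-1}b}\le C\rho_i^{1/4}\sqrt b .$$
Summing over $i$ proves the lemma with $\mathcal N_{i_*}$ in place of $\mathcal A$.

*Step 4: the remainder.* For $A\in\mathcal A$, let $A'$ be a nearest member of $\mathcal N_{i_*}$. Since $Q(A\triangle A')\le2b$, it remains to bound
$$S\doteq\sup_A\hat\pi(\mu\mathbb I_{A\triangle A'}).$$
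Symmetric difference with a fixed set preserves VC dimension. Applying (3) once for each net point shows that $U\doteq\bigcup_A(A\triangle A')^p$ satisfies
$$Q^{\otimes p}(U)\le Cb^{p-2V}=Cb^{p/2}.$$

Give the index $t$ the weight $s^{-D}\mu(T_t)$. Let $\Delta$ be the largest total weight of a set $\{t:t_j=i\}$. Then $\Delta^2$ is at most the product weight of all overlapping pairs, so
$$\mathbb E\Delta^2\le\sum_{J\ne\emptyset}s^{-|J|}\|\mu_J\|^2\le\sum_{J\ne\emptyset}b^{|J|}\le2^Db .$$

Now choose, one after another, $p$ pairwise non-overlapping indices whose tuples lie in $A\triangle A'$. At each choice the excluded weight is at most $pD\Delta$. Hence
$$(S-pD\Delta)_+^p\le s^{-pD}\sum \mathbb I_U(T_{t^1},\dots,T_{t^p})\prod_{a=1}^p\mu(T_{t^a}),$$
where the sum runs over pairwise non-overlapping sequences. The right side has expectation at most $Q^{\otimes p}(U)$. Thus $\mathbb ES\le C\sqrt b$. □

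The next result covers densities whose spread penalty is bounded.

**Proposition 1.** *Take $\mathcal A$ and the examples as in Lemma 1, and suppose $b\le1/4$. Let $\mu$ be a probability density on $\mathcal Z^D$ with $R(\mu)\le2$. Then*

$$\mathbb E\sup_{A\in\mathcal A}\big|(\hat\pi-\pi)(\mu\mathbb I_A)\big|\le Cb^{1/3}. \tag{4}$$

*Moreover, define $a(t)\doteq\mu(T_t)$ and $m_I(t_I)\doteq\mu_I((T_t)_I)$. Then*

$$\mathbb E\sum_{I\subseteq[D]}M^{-|I|}\|a_I-m_I\|^2\le2^{D+1}b . \tag{5}$$

*Proof.* Put $B\doteq b^{-1/3}$. Set $\mu$ to zero on each tuple $T$ for which $\mu_I(T_I)>(BM)^{|I|}$ for some $I\ne\emptyset$. By Markov's inequality, the removed mass is at most
$$\sum_{I\ne\emptyset}(BM)^{-|I|}\|\mu_I\|^2\le2/B .$$
It therefore contributes at most $4/B$ to (4). What remains is $BM$-spread, and $BM/s=b^{2/3}\le1/2$. Lemma 1 now gives (4).

For (5), note that $a_I(t_I)^2$ is the average of $\mu(T_t)\mu(T_{t'})$ over pairs of extensions of $t_I$. If $t$ and $t'$ agree exactly on $J\supseteq I$, this product has expectation $\|\mu_J\|^2$. Such pairs have proportion at most $s^{-|J\setminus I|}$. Also $\mathbb E[a_Im_I]=\mathbb E[m_I^2]=\|\mu_I\|^2$. Hence
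$$M^{-|I|}\,\mathbb E\|a_I-m_I\|^2\le\sum_{J\supsetneq I}b^{|J\setminus I|}M^{-|J|}\|\mu_J\|^2\le bR(\mu).$$
Summing over $I$ gives (5). □

### 4.2. Entropy-Regularized Votes

From now on,

$$D\doteq C_0d,\qquad k_0\doteq4Dd^*,\qquad M\doteq\frac{120D}{\varepsilon},\qquad \Lambda\doteq30D\log\frac2\varepsilon, \tag{6}$$

and constants depend only on $d$.

A probability density $\nu$ on $[s]^D$ defines a vote among the hypotheses $h_{T_t}$. The weight of the voters that err at $z$ is
$$u_\nu(z)\doteq s^{-D}\sum_t\nu(t)\ell_{T_t}(z).$$
Similarly, for a probability density $\mu$ on $\mathcal Z^D$, put $u_\mu(z)\doteq\int\mu(T)\ell_T(z)\,d\pi(T)$.

**Definition 3** (The learner). Let $\hat\nu$ minimize

$$\hat\Phi(u_\nu)+R(\nu)+\Lambda^{-1}\mathrm{Ent}(\nu) \tag{7}$$

over probability densities on $[s]^D$. The classifier $\hat h$ predicts $1$ at $x$ exactly when the voters predicting $1$ have total weight greater than $1/2$.

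The objective is continuous and strictly convex on a simplex, so $\hat\nu$ exists and is unique.

The two penalties have different roles. Entropy makes the minimizer stable. However, the population version of the program could put its weight on tuples too rare to occur in the sample. The spread penalty prevents this.

**Proposition 2.** *For every $P$, there are a bounded positive probability density $\mu$ on $\mathcal Z^D$ and a weight $w\in\mathcal W$ with the following properties, where $u^*\doteq u_\mu$.*

*(a) $P(wu^*)=\Phi(u^*)$ and $R(\mu)\le2$.*

*(b) The function $\log\mu+\Lambda g$ is constant $\pi$-almost everywhere, where*
$$g(T)\doteq P(w\ell_T)+2\sum_{I\ne\emptyset}M^{-|I|}\mu_I(T_I).$$

*(c) If some $h^*\in\mathcal H$ has $L(h^*)\le\varepsilon/3$, then $\Phi(u^*)\le13/30$.*

*Proof.* For probability densities $\mu'\in L^2(\pi)$ and $w'\in\mathcal W\subset L^2(P)$, consider
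$$\mathcal L(\mu',w')\doteq P(w'u_{\mu'})+R(\mu')+\Lambda^{-1}\mathrm{Ent}(\mu').$$
This function is convex and continuous in $\mu'$, and affine and continuous in $w'$. It is at least $M^{-D}\|\mu'\|^2$. By Lemma 3 it has a saddle point $(\mu,w)$.

*(a)* Maximality of $w$ gives $P(wu^*)=\Phi(u^*)$. Minimality of $\mu$ gives
$$R(\mu)\le\mathcal L(1,w)\le(1+1/M)^D\le2 .$$

*(b)* Compare $\mu$ with $\mu+\tau(\mu'-\mu)$, use the convexity of $\mathrm{Ent}$, and let $\tau\downarrow0$. For every $\mu'$ we get
$$\mathrm{Ent}(\mu)+\Lambda\langle g,\mu\rangle\le\mathrm{Ent}(\mu')+\Lambda\langle g,\mu'\rangle .$$
Take $\mu'$ proportional to $e^{-\Lambda g}$, which is bounded because $g\ge0$. The left side minus the right side is then $\mathrm{KL}(\mu\|\mu')$. Hence $\mu=\mu'$ almost everywhere.

*(c)* Under the probability $w\,dP$, the hypothesis $h^*$ errs with probability at most $1/3$. Condition this measure on $h^*$ being correct. The result is a realizable distribution $Q$ with $dQ/dP\le2/\varepsilon$.

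Let $\mu^0$ be the density of $Q^{\otimes D}$. Theorem 1 gives $P(wu_{\mu^0})\le1/3+1/30$. Furthermore,
$$R(\mu^0)\le\Big(1+\frac{2}{\varepsilon M}\Big)^D-1\le\frac1{30},\qquad \frac{\mathrm{Ent}(\mu^0)}{\Lambda}\le\frac{D\log(2/\varepsilon)}\Lambda=\frac1{30}.$$
Therefore $\Phi(u^*)\le\mathcal L(\mu,w)\le\mathcal L(\mu^0,w)\le13/30$. □

### 4.3. Concentration of the Vote

The function $u^*$ depends on $P$, $\mathcal H$ and $\varepsilon$, but not on the sample. The following theorem needs no assumption on $P$.

**Theorem 2.** *Suppose the examples are $k_0$-wise independent, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sup_{z\in\mathcal Z}|u_{\hat\nu}(z)-u^*(z)|\le C\left(\frac{\log(2/\varepsilon)}{\delta\,(n\varepsilon)^{1/3}}\right)^{1/2}.$$

*Proof.* Put $\xi\doteq b^{1/3}/\delta$. We have $1/(n\varepsilon)\le b\le240D^2/(n\varepsilon)$, so it suffices to prove the bound $C\sqrt{\Lambda\xi}$. This is trivial unless $\xi$ is smaller than a constant of our choice. Assume that it is, so that in particular $b\le1/4$.

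Take $\mu,w,g$ from Proposition 2, and $a,m_I$ from Proposition 1. Define
$$\kappa\doteq a_\emptyset,\qquad\bar\nu\doteq a/\kappa,\qquad\bar u\doteq u_{\bar\nu},\qquad\hat u\doteq u_{\hat\nu}.$$
Thus $\bar\nu$ is the population solution restricted to the sample and normalized. Let $\tau^*$ attain the minimum in (1) for $u^*$, and put $\psi\doteq(u^*-\tau^*)_+/\varepsilon$.

*Step 1: five error terms.* None of the following involves $\hat\nu$:

$$\begin{aligned}
E_1&\doteq\sup_z|\kappa\bar u(z)-u^*(z)|, &
E_2&\doteq\sup_{h\in\mathcal H}|(P_n-P)(w\ell_h)|,\\
E_3&\doteq|(P_n-P)w|+|(P_n-P)\psi|, &
E_4&\doteq\sum_{I\subseteq[D]}M^{-|I|}\|a_I-m_I\|^2,\\
E_5&\doteq\sum_{I\ne\emptyset}M^{-|I|}\|m_I\|^2 .
\end{aligned}$$

Their expectations are bounded as follows.

- Inequality (4), applied to the sets $\{T:h_T(x)=1\}$ and to their complements, gives $\mathbb EE_1\le Cb^{1/3}$. Both classes have VC dimension at most $d^*$.
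- Lemma 1, applied with tuples of length one, spread level $1/\varepsilon$ and the error sets of $\mathcal H$, gives $\mathbb EE_2\le C\sqrt b$. These sets have VC dimension at most $d$, and $4d\le k_0$.
- Both $w$ and $\psi$ take values in $[0,1/\varepsilon]$ and have mean at most $1$. Pairwise independence gives $\mathbb EE_3\le2\sqrt b$.
- Inequality (5) gives $\mathbb EE_4\le Cb$, and $\mathbb EE_5=R(\mu)\le2$.

By Markov's inequality, with probability at least $1-\delta$ each $E_i$ is at most $5/\delta$ times its expectation. We work on this event. There,

$$E_1+E_2+E_3+\sqrt{E_4}+E_4(1+E_5)\le C\xi . \tag{8}$$

The term $I=\emptyset$ of $E_4$ is $(\kappa-1)^2$. Hence $\kappa\ge1/2$, and

$$\sigma\doteq\sup_z|\bar u(z)-u^*(z)|\le E_1+|\kappa-1|\le C\xi . \tag{9}$$

*Step 2: comparing the two solutions.* Each $T_t$ has law $\pi$, so Proposition 2(b) holds almost surely at every $T_t$. Since $\hat\nu-\bar\nu$ has total mass zero,
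$$\mathrm{Ent}(\hat\nu)-\mathrm{Ent}(\bar\nu)=\mathrm{KL}(\hat\nu\|\bar\nu)-\Lambda s^{-D}\sum_t(\hat\nu-\bar\nu)(t)\,g(T_t).$$
The value of (7) at $\hat\nu$ is at most its value at $\bar\nu$. Substituting the identity above and the formula for $g$ gives

$$\Lambda^{-1}\mathrm{KL}(\hat\nu\|\bar\nu)\le A_1+A_2+A_3, \tag{10}$$

where

$$\begin{aligned}
A_1&\doteq R(\bar\nu)-R(\hat\nu)+2\sum_{I\ne\emptyset}M^{-|I|}\langle\hat\nu_I-\bar\nu_I,m_I\rangle,\\
A_2&\doteq P(w\hat u)-\hat\Phi(\hat u),\\
A_3&\doteq\hat\Phi(\bar u)-P(w\bar u).
\end{aligned}$$

*Step 3: bounding the three terms.* Completing squares gives
$$A_1=\sum_{I\ne\emptyset}M^{-|I|}\big(\|\bar\nu_I-m_I\|^2-\|\hat\nu_I-m_I\|^2\big).$$
Discard the negative part. Since $\bar\nu_I-m_I=\kappa^{-1}\big(a_I-m_I+(1-\kappa)m_I\big)$, we obtain
$$A_1\le8E_4(1+E_5).$$

Next, $\hat u$ is a convex combination of functions $\ell_h$, so $P(w\hat u)\le P_n(w\hat u)+E_2$. For every $\tau\in[0,1]$ we have $w\hat u\le\tau w+(\hat u-\tau)_+/\varepsilon$. Applying $P_n$ and minimizing over $\tau$ gives
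$$A_2\le E_2+|(P_n-P)w| .$$

Finally, by (9), Proposition 2(a) and the choice of $\tau^*$,
$$A_3\le2\sigma+\hat\Phi(u^*)-\Phi(u^*)\le2\sigma+(P_n-P)\psi .$$

Together with (8)–(10), these bounds give $\mathrm{KL}(\hat\nu\|\bar\nu)\le C\Lambda\xi$. By Pinsker's inequality,
$$\sup_z|\hat u(z)-\bar u(z)|\le\sqrt{\mathrm{KL}(\hat\nu\|\bar\nu)/2}\le C\sqrt{\Lambda\xi}.$$
Adding (9) completes the proof. □

## 5. Induced Generalization Bounds

### 5.1. Fast Rates for Every VC Class

**Theorem 3** (Main result). *Let $k_0=4C_0dd^*$. There is a constant $C(d)$ such that the following holds for all $\varepsilon,\delta\in(0,1)$. Suppose that some $h^*\in\mathcal H$ has $L(h^*)\le\varepsilon/3$, that the examples are $k_0$-wise independent, and that*

$$n\ge C(d)\,\frac{\log^3(2/\varepsilon)}{\delta^3\,\varepsilon}. \tag{11}$$

*Then $L(\hat h)<\varepsilon$ with probability at least $1-\delta$.*

*The same guarantee is attainable from $N$ examples of law $P$ with a known dependency graph $G$ of order $k_0$, provided that $N/\chi^*(G)$ satisfies (11).*

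*Proof.* For $C(d)$ large enough, Theorem 2 gives $\sup_z|\hat u-u^*|\le1/30$ with probability at least $1-\delta$. By Proposition 2(c), we then have $\Phi(\hat u)\le14/30$.

Every error of $\hat h$ lies in $A\doteq\{\hat u\ge1/2\}$. If $P(A)\ge\varepsilon$, then $\mathbb I_A/P(A)$ belongs to $\mathcal W$, and (1) gives $\Phi(\hat u)\ge1/2$. This is a contradiction, so $L(\hat h)\le P(A)<\varepsilon$.

For the last assertion, run the learner on the independent set found in Section 3.3. □

For realizable $P$ and fixed confidence, the risk is thus $O(\log^3 n/n)$. A risk of order $1/n$ is unavoidable for nontrivial classes even with i.i.d. data (Blumer et al., 1989), so the exponent is optimal.

### 5.2. Proper Learning and Label Noise

**Theorem 4.** *There are classes $\mathcal H_1$ and $\mathcal H_2$ of VC dimension one with the following property. Let $k\ge2$ be even, let $r$ be a positive integer with $2^r\ge rk/2+3$, and put $K\doteq2^{rk/2}$. Suppose $n\le K^{1+2/k}/6$.*

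*(a) For every proper learner of $\mathcal H_1$, there are a realizable $P$ and a $k$-wise independent sample on which its risk is at least $1/(2K)$ with probability at least $1/5$.*

*(b) For every learner, there are a distribution $P$ and a $k$-wise independent sample with the following properties. The labels under $P$ are those of some $h^*\in\mathcal H_2$, flipped with probability $1/3$. The learner's risk is at least $L(h^*)+1/(3K)$ with probability at least $1/5$.*

For fixed $k$ and all large $n$, the smallest admissible $K$ gives lower bounds of order $n^{-k/(k+2)}$. With i.i.d. data, empirical risk minimization attains $O(\log n/n)$ in both settings (Blumer et al., 1989; Massart & Nédélec, 2006).

*Proof.* Fix $g^*\in[K]$. Assign the examples to independent uniform groups $\Gamma_1,\dots,\Gamma_n\in[K]$. Give each group $g\ne g^*$ an independent uniform seed as in Lemma 4, and give $g^*$ the zero seed. There are $K$ possible seeds.

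Each example $i$ now receives a bit $\beta_i$. The first $2^r-1$ examples of a group receive the successive bits generated by its seed. Later examples receive fresh fair bits, except in group $g^*$, where they receive $0$.

Given the groups, the bits are $k$-wise independent. They are fair outside $g^*$ and zero in $g^*$. Hence the pairs $(\Gamma_i,\beta_i)$ are identically distributed and $k$-wise independent.

*The group $g^*$ cannot be identified.* Choose $g^*$ uniformly. The probability that some group has at least $2^r$ examples is at most
$$K\binom n{2^r}K^{-2^r}\le K(e/6)^{2^r}\le1/8 .$$
Outside this event, all bits are determined by the groups and the seeds. Given the groups and the seeds, $g^*$ is uniform among the groups whose seed is zero. Independently of the $\Gamma_i$, there are at least two such groups with probability $1-(1-1/K)^{K-1}\ge1/2$.

Therefore any rule, randomized or not, fails to identify $g^*$ from the pairs $(\Gamma_i,\beta_i)$ with probability at least $\frac78\cdot\frac12\cdot\frac12>\frac15$. By averaging, the same bound holds for some fixed $g^*$.

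*(a)* For integers $K\ge2$ and $g\in[K]$, let $h_{K,g}$ be the indicator of
$$\{(K,g',0):g'\in[K]\}\cup\{(K,g,1)\}.$$
These functions form $\mathcal H_1$, which shatters no pair of points. Take $X_i=(K,\Gamma_i,\beta_i)$ and $Y_i=1-\beta_i$. Then $h_{K,g^*}$ has risk zero, and every other member of $\mathcal H_1$ has risk at least $1/(2K)$. A proper learner with smaller risk has identified $g^*$.

*(b)* Let $\mathcal H_2$ consist of the indicators of singletons of $\mathbb N$. Take $X_i=\Gamma_i$ and $Y_i=(1-\beta_i)\zeta_i$, where the $\zeta_i$ are fresh independent Bernoulli variables of mean $2/3$. The label is $1$ with probability $2/3$ at $g^*$ and with probability $1/3$ elsewhere. Every classifier that differs on $[K]$ from the indicator of $g^*$ has excess risk at least $1/(3K)$. Again, doing better identifies $g^*$. □

This construction also explains why local Rademacher bounds cannot prove Theorem 3. In (a), fix $k$, take $n=\lfloor K^{1+2/k}/6\rfloor$ and put $\rho=1/(2K)$. The $K$ losses $\ell_{h_{K,g}}$ have variance at most $\rho$. Each is supported on one group, so their Rademacher average is $O(\sqrt{\rho\log K/n})$. Yet with probability at least $7/16$, one of them has mean $\rho$ and empirical mean zero. So a bound of the form "Rademacher average $+\sqrt{\rho/n}+1/n$", as in Proposition 4 of Ralaivola & Amini, fails by a power of $n$ at every fixed order of independence.

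### 5.3. Bipartite Ranking

Consider $n_+$ positive observations of law $D_+$ and $n_-\ge n_+$ negative observations of law $D_-$. Let $\mathcal F$ be a countable class of scoring functions. Suppose that the comparisons $(x,x')\mapsto\mathbb I_{f(x)>f(x')}$ form a class $\mathcal H$ of VC dimension $d$. The ranking risk of a rule $h$ is the probability that $h(X^+,X^-)=0$ under $D_+\otimes D_-$.

**Corollary 1.** *Assume that the pooled observations are $2k_0$-wise independent, that some member of $\mathcal H$ has ranking risk at most $\varepsilon/3$, and that $n_+$ satisfies (11). Then one can learn a rule $\hat h$ such that $\hat h(x,x')+\hat h(x',x)\le1$ everywhere, and whose ranking risk is below $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Apply Theorem 3 to $n_+$ disjoint positive–negative pairs, each labeled $1$. These pairs are $k_0$-wise independent. No voter prefers both $x$ to $x'$ and $x'$ to $x$, so a strict majority cannot do so either. □

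As usual for votes, the rule need not be transitive.

## 6. Conclusion

For every VC class, a fixed order of independence gives the optimal exponent of realizable learning. This fails for proper learners and under label noise, and it cannot be obtained from local Rademacher bounds. The proof uses concentration of the predictor instead.

Two quantitative questions remain open. We do not know whether the factor $\log^3(2/\varepsilon)$ can be removed, or whether the order $O(dd^*)$ can be reduced to $O(d)$. We have also not optimized $C(d)$ or the power of $\delta$.

## A. Technical Results

**Lemma 2** (Sauer, 1972; Haussler, 1995). *A class of VC dimension at most $V$ has at most $(m+1)^V$ traces on $m$ points. For every probability $Q$ and every $\rho\in(0,1]$, it contains a $\rho$-net for $Q(A\triangle A')$ of size at most $e(V+1)(2e/\rho)^V$.*

**Lemma 3** (Ekeland & Temam, 1976, Chapter VI, Section 2). *Let $A$ and $B$ be nonempty closed convex subsets of Hilbert spaces, with $B$ bounded. Let $\mathcal L:A\times B\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second. If, for some $y_0\in B$, $\mathcal L(x,y_0)\to\infty$ as $\|x\|\to\infty$, then $\mathcal L$ has a saddle point.*

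**Lemma 4** (Dual BCH codes; Alon et al., 1986). *Let $k$ be even, and let the seed $(c_1,\dots,c_{k/2})$ be uniform in $\mathbb F_{2^r}^{k/2}$. The bits $\mathrm{Tr}\big(\sum_jc_jx^{2j-1}\big)$, indexed by the nonzero $x\in\mathbb F_{2^r}$, are fair and $k$-wise independent. They all vanish when the seed is zero.*
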